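# How Much Reactive Jamming Can Sensor Placement Defeat? A Doubly Exponential Trade-off with Tolerance to Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the limits of sensor placement in the jamming game of Udupa et al. A defender must reach a goal with probability one in a finite Markov decision process. She may install Boolean sensors with arbitrary coverage, and she queries $N$ of them per step, with $N$ of her choice. A fully informed attacker then blocks up to $(1-\varepsilon)N$ of them, and she sees which. Let $\varepsilon_D$ be the infimum of the $\varepsilon$ for which a winning placement exists for every plant that can be controlled from state observations delayed by $D$ steps. We prove that $\varepsilon_0=1/2$, $\varepsilon_1=2/5$, and

$$\log_2\log_2(1/\varepsilon_D)=D-2\sqrt D+O(\log D).$$

Explicit shift registers give the impossibility bounds, for all placements and all randomized strategies. If the queries are scheduled in advance, the threshold is $1/2$ for every $D$.

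## I. Introduction

In this work, we bound what sensor design can achieve against reactive jamming. Udupa et al. [1] synthesize control and sensing strategies that reach a goal almost surely while an attacker blocks the defender's queries. Their sensors are given, and they propose as future work to place sensors so that a winning strategy exists. We ask: with the best placement and the best sensing strategy, what fraction of the queried sensors can the defender afford to lose?

The answer depends on how urgently the controller needs information. Consider a vehicle that steers around a drifting hazard. In a narrow passage it needs the hazard's present position. In open terrain, a position that is $D$ steps old may suffice. The vehicle can then use several queries to resolve an ambiguity, but the hazard creates new ambiguities in the meantime.

We call a plant *$D$-tolerant* if it can be controlled from exact state observations delayed by $D$ steps. The threshold $\varepsilon_D$ is the fraction of each query that must survive for every such plant to have a winning placement. Throughout, sensors may cover arbitrary sets of states, the number of sensors may depend on the plant, and blocked sensors are known to the defender.

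**Our Approach and Contributions.** We first show that the placement problem is equivalent to a game of tracking a stream of letters, and that shift registers are worst-case plants (Theorem 1). We then construct a tracking strategy (Theorem 2) and a nearly matching attack (Theorem 3). For $D\ge49$, they give

$$\frac{2^{D-2\sqrt D}}{7\sqrt D}\;\le\;\log_2\frac1{\varepsilon_D}\;\le\;128\cdot2^{D-2\sqrt D}.\tag{1}$$

Thus, in the worst case over plants, losing all but an $\varepsilon$ fraction of each query costs a delay of

$$\lambda+2\sqrt\lambda+O(\log\lambda)\quad\text{steps},\qquad\lambda=\log_2\log_2(1/\varepsilon),\quad\varepsilon\to0.$$

The square root comes from a conflict between two uses of a query. The defender must sometimes limit the number of new hypotheses, and doing so interrupts the elimination of old ones. If she does it every $h$ steps, she loses about $h+D/h$ steps. Theorem 3 shows that no way of mixing the two tasks avoids this loss.

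Finally, we prove that $\varepsilon_0=1/2$ and $\varepsilon_1=2/5$, and that the threshold stays at $1/2$ for query schedules fixed in advance (Theorem 4). Every improvement on $1/2$ therefore requires active sensing.

**Related Work.** The game comes from [1], [2]. A later paper [3] studies when to reveal a sensor that is hidden from the attacker. These works solve games with given sensors. Control under delayed observation is treated in [4], and its relation to bounded message loss in safety games in [5]. Equivalences between control and streaming communication are known for linear plants over noisy channels [6].

The closest techniques come from coding theory. Plotkin's bound [7] limits unique decoding of large binary codes to an erasure fraction of $1/2$, and our results for $D=0$ and for fixed schedules follow from it. Lists of size about $\log_2(1/\varepsilon)$ allow an erasure fraction of $1-\varepsilon$ [8]. Gupta, Guruswami and Zhang [9] decode to a list and then use feedback to resolve the list. They also use Ramsey arguments for lower bounds, as we do for fixed schedules. Braverman et al. [10] determine the erasure resilience for each number of feedback rounds.

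The feedback results [9], [10] concern one message and one overall erasure budget. Here a new message arrives at every step, each message has a deadline, and the budget applies per step. Applying the list-and-resolve idea block by block gives delay $2\lambda+O(1)$, which we record as Theorem 2(a). A plain halving argument gives the lower bound $\lambda-O(1)$. The bounds (1) close this factor of two and identify the second-order term.

## II. Preliminaries and Problem Formulation

Write $[n]=\{1,\dots,n\}$. Logarithms are in base 2. For a set $Y$ of words, $Y[n]$ is the set of their extensions by one letter of $[n]$.

**Definition 1 (Plant and Placement).** A *plant* is a finite Markov decision process $\langle S,A,P,s_0,F\rangle$ with a known initial state $s_0$ and goal set $F$. Without loss of generality, goal states are absorbing. A *placement of width $N\ge1$* consists of:

1. a finite set $\Gamma$ of sensors, where sensor $i$ reports whether the current state lies in a set $S_i\subseteq S$;
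2. a nonempty family $\Sigma$ of queries, each an $N$-element subset of $\Gamma$.

Different sensors may cover the same set. For $\varepsilon\in(0,1]$, the attacks are the sets $\beta\subseteq\Gamma$ with $|\beta|\le(1-\varepsilon)N$.

**Game Play.** The rules are those of [1]. At time $t\ge0$, the defender P1 chooses an action $a_t$ and a query $\sigma_t$. The plant moves to $s_{t+1}$ with probability $P(s_t,a_t,s_{t+1})$. The attacker P2, who sees the whole play so far, chooses an attack $\beta_t$. Then P1 learns $\beta_t$ and the readings at $s_{t+1}$ of the sensors in $\sigma_t\setminus\beta_t$.

**P1's Objective and Strategy.** A strategy maps P1's observation history to a distribution on pairs $(a,\sigma)$. By Kuhn's theorem, letting her also remember private coin tosses adds no power. A plant is *$\varepsilon$-defensible* if, for some placement, some strategy reaches $F$ with probability one against every strategy of P2. This property is preserved when $\varepsilon$ increases.

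**Definition 2 (Tolerance to Delay).** A plant is *$D$-tolerant* if $F$ is reached with probability one by some randomized policy whose choice at time $t$ depends only on $s_0,\dots,s_{\max(t-D,0)}$ and $a_0,\dots,a_{t-1}$.

**Problem 1.** For each integer $D\ge0$, determine

$$\varepsilon_D=\inf\{\varepsilon:\text{ every }D\text{-tolerant plant is }\varepsilon\text{-defensible}\}.$$

## III. Synthesizing Placements and Bounding Their Resilience

### A. Reduction to a tracking game

We introduce a family of plants and a game on words, each of which captures Problem 1 exactly.

**Definition 3 (Register).** For $n\ge2$, the plant $\mathcal R_{D,n}$ has states $[n]^{D+1}$ and two sinks, *goal* and *crash*. Its action set is $[n]$ and its initial state is $(1,\dots,1)$. At $(y_0,\dots,y_D)$, every action other than $y_0$ leads to crash. Action $y_0$ leads to goal with probability $1/2$, and to $(y_1,\dots,y_D,y)$ with probability $1/(2n)$ for each $y\in[n]$.

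Let $x_t$ be the letter inserted at time $t$, with $x_t=1$ for $t\le0$. Until a sink is reached, $s_t=(x_{t-D},\dots,x_t)$. The policy $a_t=x_{t-D}$ shows that $\mathcal R_{D,n}$ is $D$-tolerant.

**Definition 4 (Tracking Game).** Fix $n$, $N$ and $\varepsilon$. Let $Y_0$ contain only the empty word. In round $t\ge1$:

1. the tracker chooses $N$ Boolean functions on $Y_{t-1}[n]$, with repetitions allowed;
2. the opponent chooses a nonempty $Y_t\subseteq Y_{t-1}[n]$ on which at least $\varepsilon N$ of these functions are constant.

An *$\varepsilon$-tracker over $[n]$* is a deterministic strategy in this game, for some $N\ge1$. It has *delay $D$* if, in every play and for every $t$, the words of $Y_t$ agree at all positions up to $t-D$.

**Theorem 1.** *For every $D$ and $\varepsilon$, the following are equivalent.*

1. *Every $D$-tolerant plant is $\varepsilon$-defensible.*
2. *$\mathcal R_{D,n}$ is $\varepsilon$-defensible for every $n$.*
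3. *For every $n$, there is an $\varepsilon$-tracker over $[n]$ with delay $D$.*

*The implication from 2 to 3 holds for each $n$ separately.*

*Proof.* Statement 1 clearly implies 2.

**From 2 to 3.** Fix a placement and a winning strategy for $\mathcal R_{D,n}$. The tracker keeps a record of an observation history of P1, with the following invariant. For every $x\in Y_t$, against the attacker who replays the recorded attacks, with positive probability the plant inserts $x$ without reaching a sink and produces the record.

Given the record at time $t$, take a pair $(a_t,\sigma_t)$ that the strategy plays with positive probability. The strategy cannot risk a crash, so $a_t=x_{t-D}$ for all $x\in Y_t$. Hence the words of $Y_t$ agree at position $t-D$, and by induction at all earlier positions.

The tracker's next functions are the readings of the sensors in $\sigma_t$ on the register contents determined by a word. When the opponent chooses $Y_{t+1}$, the tracker records $(a_t,\sigma_t)$, the attack that blocks the sensors of $\sigma_t$ that are not constant on $Y_{t+1}$, and the common readings of the others. This attack has size at most $(1-\varepsilon)N$, so the invariant persists.

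**From 3 to 1.** Identify $S$ with $[n]$, and let $\pi$ be a winning policy with delay $D$. For a path $s_0a_0\cdots s_t$, put $\tau=\max(t-D,0)$. Its *window* is $s_\tau a_\tau\cdots s_t$, and the *visible part* of the window is $(s_\tau,a_\tau,\dots,a_{t-1})$.

Let $W$ be the finite set of windows of paths that have positive probability under $\pi$. Let $\mathsf{Allow}(v)$ contain the actions that $\pi$ may play after some such path with visible part $v$. A *step* from $\omega\in W$, with visible part $v$, appends an action $a\in\mathsf{Allow}(v)$ and a possible successor state. If there are now more than $D$ actions, it drops the first state and action. We need two facts.

- *Steps stay in $W$.* Take a positive-probability path with visible part $v$ after which $\pi$ may play $a$, and replace its window by $\omega$. No decision of $\pi$ up to this time uses a changed state. The new path therefore has positive probability, and so does its extension by $a$ and any possible successor.
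- *From every window in $W$, some sequence of at most $|W|$ steps reaches a window ending in $F$.* Since $\pi$ wins, every positive-probability path has a positive-probability extension ending in $F$. This gives a sequence of steps, and a shortest one repeats no window.

Install $N$ copies of every possible sensor and allow all queries of size $N$. P1 maintains a play $Y_0,Y_1,\dots$ against the tracker with three invariants:

- each word of $Y_t$, together with $s_0$ and the actions played, is a path whose window is in $W$;
- these paths have different last states;
- one of them, $y_t$, ends in the true state.

The word $y_t$ need not be the true history. As in Viterbi decoding, P1 keeps one path per state. At time $t$ she acts as follows.

1. Since the tracker has delay $D$, all her paths have the same visible part $v$. She draws $a_t\in\mathsf{Allow}(v)$ and $z_t\in S$ uniformly and independently.
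2. For each state $s'$ that can follow some $y\in Y_t$ under $a_t$, she selects one such $y$ and puts $ys'$ in a set $Z$. She selects the path ending in $z_t$ if it qualifies, and otherwise the qualifying path with the smallest last state.
3. For each of the tracker's $N$ functions $f$, she queries a separate sensor covering $\{s':ys'\in Z,\ f(ys')=1\}$.
4. She lets $Y_{t+1}$ be the set of words in $Z$ consistent with the readings received.

The words of $Z$ have different last letters, so the sensors compute the tracker's functions on $Z$. At least $\varepsilon N$ readings arrive, and the word ending in the true state survives. Hence $Y_{t+1}$ is a legal move and the invariants persist.

Let $p_{\min}$ be the least positive transition probability. Fix any past and any step $(a,s')$ from the window of $y_t$. With conditional probability at least $\eta=p_{\min}/(|A||S|)$, we have $a_t=a$, $z_t=s_t$ and $s_{t+1}=s'$. In that event $y_{t+1}=y_ts'$, whatever P2 does. So after every history, $F$ is reached within $|W|$ steps with probability at least $\eta^{|W|}$. It is therefore reached almost surely. ∎

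**Remark 1.** The implication from 2 to 3 uses only attack sequences fixed in advance. Thus $\varepsilon_D$ is unchanged if P2 has partial or no observations, or moves concurrently with P1.

### B. Constructing a tracker

We use the standard random coding argument.

**Lemma 1.** *Let $\mathcal C$ be a nonempty family of subsets of a finite set, and let $\delta>0$. Suppose that, for each $C\in\mathcal C$, a random Boolean function with law $\mu$ is constant on $C$ with probability at most $\varepsilon-\delta$. If $N>\ln|\mathcal C|/(2\delta^2)$, there are $N$ functions such that fewer than $\varepsilon N$ of them are constant on any one $C\in\mathcal C$.*

*Proof.* Draw the functions independently from $\mu$. By Hoeffding's inequality, the conclusion fails with probability at most $|\mathcal C|e^{-2\delta^2N}<1$. ∎

Fix an integer $\ell\ge1$ and $\varepsilon>2^{-\ell}$. The tracker uses two kinds of rounds.

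- **List rounds.** Apply Lemma 1 to uniformly random functions and the $(\ell+1)$-element subsets of $[n]^{D+1}$. (If there are no such subsets, any functions will do.) Evaluate the resulting functions on the last $D+1$ letters of a word, padding short words on the left with 1s. If $Y_{t-1}$ satisfies the delay condition, these letters distinguish the words of $Y_{t-1}[n]$. Hence $|Y_t|\le\ell$.
- **Bit rounds.** Use $N$ copies of one function, which must then be constant on $Y_t$. Given a partition of the current set into at most $2^k$ parts, $k$ bit rounds force all surviving words to extend members of one part.

Resolving each list before making the next one wastes a factor of two in delay. To avoid this, we shrink many lists at once, using the following lemma.

**Lemma 2.** *Let $Y$ be a nonempty set of words of equal length. Let $t_1<\dots<t_m$ be integers not exceeding that length, with $m\ge2$. For nonempty $X\subseteq Y$, let $\nu_i(X)$ count the prefixes of length $t_i$ in $X$, with $\nu_i(X)=1$ if $t_i\le0$. Let $w_1,\dots,w_m>0$ satisfy $w_{i+1}\le w_i/2$. Then $Y$ has a partition into at most $\sum_iw_i\nu_i(Y)/w_1$ parts $X$, each satisfying*

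$$\nu_1(X)=1,\qquad\sum_{i\ge2}w_i\nu_i(X)\le w_1+2w_2.$$

*Proof.* Divide $Y$ into classes by the prefix of length $t_1$, and order each class lexicographically. For each $i\ge2$, charge $w_i$ to the first word having any given prefix of length $t_i$. Let $C(y)$ be the total charge in the class of $y$, up to and including $y$. Split each class according to the value of $\lfloor C(y)/w_1\rfloor$.

A class $K$ yields at most $1+\sum_{i\ge2}w_i\nu_i(K)/w_1$ parts. Summing over the classes gives the stated count.

Each part is a lexicographic interval, and its words other than the first have total charge less than $w_1$. The words with a given prefix also form an interval. So every prefix occurring in the part either belongs to its first word or was charged to a later word of the part. The prefixes of the first word contribute $\sum_{i\ge2}w_i\le2w_2$. ∎

**Theorem 2.** *Every $D$-tolerant plant is $\varepsilon$-defensible for all $\varepsilon\in(2^{-\ell},1]$, where one may take*

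- *(a) $\ell=2^{\lfloor D/2\rfloor}$, for any $D\ge0$;*
- *(b) $\ell=\lfloor2^{D-2m}/(6m)\rfloor$ with $m=\lfloor\sqrt D\rfloor$, for $D\ge49$.*

*In particular, the left inequality of (1) holds.*

*Proof.* By Theorem 1, it suffices to construct trackers with delay $D$.

(a) Put $k=\lfloor D/2\rfloor$, and repeat one list round followed by $k$ bit rounds that single out a member of the list. A letter waits at most $k$ rounds for a list round and is determined $k$ rounds later. The delay is $2k\le D$.

(b) For $j\in\mathbb Z$, put

$$t_j=1+\Big\lfloor\frac{(j-1)(D+2)}{m+1}\Big\rfloor,\qquad h_j=t_{j+1}-t_j,\qquad b_j=2^{h_j-1}.$$

Then $t_{j+m+1}=t_j+D+2$ and $m-1\le h_j\le m+2$. Since $m\ge7$, we have $b_j\ge4m$. For $j\ge1$, *phase $j$* consists of a list round at time $t_j$ followed by $h_j-1$ bit rounds.

Let $\theta=1-1/m$, and choose positive weights with

$$w_i=\theta\,b_{i+m}\,w_{i+1}\qquad(i\in\mathbb Z).$$

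In particular, $w_{i+1}\le w_i/2$. Let $\nu_i$ count the prefixes of length $t_i$ in the current set. It never increases after time $t_i$. We maintain the following invariant at time $t_{j+1}-1$, for each $j\ge0$, where $p=j-m+1$:

$$\nu_p=1,\qquad\sum_{i=p+1}^{j}w_i\nu_i\le w_p+2w_{p+1}.\tag{2}$$

Since $t_{j+2}-2-D=t_p$, the equality $\nu_p=1$ gives the delay condition at all times from $t_{j+1}-1$ to $t_{j+2}-2$. These intervals cover all times.

For $j=0$, (2) holds because all the lengths $t_i$ involved are nonpositive. Suppose it holds for $j$. The list round at time $t_{j+1}$ gives $\nu_{j+1}\le\ell$, so

$$\sum_{i=p+1}^{j+1}w_i\nu_i\le(\theta b_{j+1}+2)w_{p+1}+\ell w_{j+1}.\tag{3}$$

Using $\theta^{m-1}>1/3$, we obtain

$$\frac{b_{j+1}w_{p+1}}{w_{j+1}}=\theta^{m-1}b_{j+1}\cdots b_{j+m}=\theta^{m-1}2^{D+2-h_{j+m+1}-m}\ge\frac{2^{D-2m}}3\ge2m\ell.$$

Also $2\le b_{j+1}/(2m)$. The right side of (3) is therefore at most

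$$\Big(\theta+\frac1{2m}+\frac1{2m}\Big)b_{j+1}w_{p+1}=b_{j+1}w_{p+1}.$$

Apply Lemma 2 to the lengths $t_{p+1},\dots,t_{j+1}$. It gives at most $b_{j+1}$ parts, and the bit rounds of phase $j+1$ select one of them. This establishes (2) for $j+1$.

Finally, for $D\ge49$ we have $\ell\ge2^{D-2\sqrt D}/(6\sqrt D)-1\ge2^{D-2\sqrt D}/(7\sqrt D)$. ∎

**Complexity analysis.** Fix $D$ and $\varepsilon>2^{-\ell}$. By Lemma 1, the width is $N=O(\log|S|)$. Only the queries that the strategy can actually make need to be installed. After an initial period, a query is determined by the position in the periodic schedule, the last $D+1$ letters of the at most $\ell$ words in the latest list, and the boundedly many actions, draws $z_t$ and bits since that list. The placement and the number of memory states are thus polynomial in $|S||A|$. The degree in this bound grows exponentially with $D$.

### C. An attack against every placement

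Fix a tracker. Call a set of words *confusable* if it is empty or occurs as $Y_t$ in some play. Subsets of confusable sets are confusable. For each nonempty confusable $Y$, fix a play that reaches it, and call the tracker's next choice the *functions at $Y$*. Any subset of $Y[n]$ on which at least $\varepsilon N$ of these functions are constant is confusable.

The attack attaches many new hypotheses to each old one. The tracker must regularly separate the new hypotheses. Each time it does so, the old hypothesis survives under both of two possible answers. We then count answers as in Kraft's inequality.

**Theorem 3.** *Let $D\ge49$, $q=\lfloor D-2\sqrt D\rfloor+6$ and $L=2^q$. If $\varepsilon\le2^{-2L}$, then the $D$-tolerant plant $\mathcal R_{D,2L}$ is not $\varepsilon$-defensible. In particular, the right inequality of (1) holds.*

*Proof.* Otherwise, Theorem 1 gives an $\varepsilon$-tracker with delay $D$ over $[n]$, where $n=2L$. Say that a set of words of length $t$ is *separated at age $a$*, with $0\le a<t$, if their letters at position $t-a$ are pairwise distinct. For a confusable set of at least two words, this forces $a<D$.

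**Step 1: an old ambiguity.** Let $Y$ be confusable and let $Z\subseteq Y[n]$ have $2k$ elements, with $1\le k\le L$. At least $2^{-2L}N\ge\varepsilon N$ of the functions at $Y$ have the same restriction to $Z$. That restriction is constant on some $k$ elements of $Z$, which therefore form a confusable set. We call this operation *halving*.

Halving $[n]$ in the first round gives a confusable set of $L$ words separated at age 0. Let $T$ be the largest age at which any confusable set of $L$ words is separated, and take such a set.

Put $g=\lceil\log D\rceil$. Append the letter 1 to every word and halve, $g$ times in succession. This gives a confusable set $\{y_1,\dots,y_c\}$, with $c=2^{q-g}\ge2$, separated at age $T+g$. Put

$$r=D-T-g\ge1.$$

By the delay condition, a confusable set of $r$-letter extensions of these words contains extensions of at most one $y_i$.

**Step 2: a tree of attacks.** For each binary string $u$ with $|u|\le r$, we construct a confusable set $X_u$ of $|u|$-letter extensions of the $y_i$. The extensions of $y_i$ in $X_u$ form *class $i$*. Each class will be empty, a single word, or a *bundle*, meaning $L$ words separated at a recorded age. The root set is $\{y_1,\dots,y_c\}$, and an empty set has empty children.

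Given a nonempty $X_u$, extend its nonempty classes by one letter:

- a single word $y$ becomes the bundle $\{y1,\dots,yL\}$, of age 0;
- a bundle has the letter 1 appended to each word, and its age increases by one.

Order each resulting bundle as $z_1,\dots,z_L$. The *type* of a Boolean function $f$ on the bundle consists of the value $f(z_1)$ and the least $k$ with $f(z_k)\ne f(z_1)$, or "none" if there is no such $k$. There are $2L$ types. Since $q+1\le D\le2^g$, the number of combinations of types on all bundles is at most

$$(2L)^c=2^{(q+1)2^{q-g}}\le2^L.$$

So some collection $E$ of at least $\varepsilon N$ of the functions at $X_u$ has a common type on each bundle. Distribute each bundle as follows.

- If its type is $(b,\text{none})$, put the whole bundle in $X_{ub}$.
- If its type is $(b,k)$, put $z_1$ in $X_{ub}$ and $z_k$ in $X_{u(1-b)}$, and discard the other words. We say that the class *splits*.

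Every function in $E$ equals 0 on $X_{u0}$ and 1 on $X_{u1}$. Both sets are therefore confusable.

**Step 3: counting leaves.** A bundle that stays whole is confusable, so its age is at most $T$. Hence a class that consists of a single word splits within $h=T+2$ levels. It then continues as a single word in each of two disjoint subtrees. A nonempty class always continues into at least one child. By induction, each class is nonempty at no fewer than $2^{\lfloor r/h\rfloor}$ of the $2^r$ leaves.

By Step 1, each leaf contains at most one nonempty class. Thus

$$2^{q-g}\,2^{\lfloor r/h\rfloor}\le2^r.$$

Put $K=D+2-g$, so that $r=K-h$. Since $\lfloor K/h\rfloor\ge(K+1)/h-1$, we get

$$q\le D+3-h-\Big\lfloor\frac Kh\Big\rfloor\le D+4-h-\frac{K+1}h\le D+4-2\sqrt{D+3-g}.$$

For $D\ge49$ we have $g\le\sqrt D+1$, so $D+3-g\ge(\sqrt D-\tfrac12)^2$. It follows that $q\le D-2\sqrt D+5$, contradicting the definition of $q$.

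Therefore $\varepsilon_D\ge2^{-2L}$, and $2L\le128\cdot2^{D-2\sqrt D}$. ∎

## IV. An Illustrative Example

We now examine the register in three cases where the threshold can be found exactly. In Case 1, P1 must name the newest letter. In Case 2, she must name the previous one. In Case 3, the delay is arbitrary, but the sequence of queries $\sigma_0,\sigma_1,\dots$ must be fixed before the game starts.

**Theorem 4.** *We have $\varepsilon_0=1/2$ and $\varepsilon_1=2/5$. If query sequences must be fixed in advance, the threshold of Problem 1 is $1/2$ for every $D$.*

*Proof.* We use Plotkin's argument [7]. A Boolean function separates at most $k^2/4$ pairs among $k$ points. So, given any $N$ functions, some two of the points agree on at least a fraction $(k-2)/(2k-2)$ of them. For $\varepsilon<1/2$, choose $k=k(\varepsilon)$ so that this fraction is at least $\varepsilon$.

**Case 1: $D=0$.** Theorem 2(a) gives $\varepsilon_0\le1/2$. If $\varepsilon<1/2$ and $n\ge k(\varepsilon)$, two letters are confusable after the first round. So no tracker has delay 0.

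**Case 2: $D=1$.** Let $\varepsilon>2/5$ and choose $p\in(0,1)$ with $p(1-p)=1/5$. The tracker keeps $|Y_t|\le2$. Consider a random function with independent values, equal to 1 with probability $p$ on extensions of the first word and with probability $1-p$ on extensions of the second.

- It is constant on two extensions of different words with probability $2p(1-p)=2/5$.
- It is constant on three extensions of one word with probability $1-3p(1-p)=2/5$.

Lemma 1 excludes all these pairs and triples. Hence $Y_{t+1}$ consists of at most two extensions of one word, and the delay is 1.

Conversely, let $\varepsilon<2/5$ and $n\ge15/(2/5-\varepsilon)$, and suppose a tracker over $[n]$ has delay 1. Confusable sets then have at most $n$ words. Let $Y=\{y_1,\dots,y_L\}$ be a largest one. Draw one of the functions at $Y$ uniformly, write its values as $\pm1$, and let $U_i$ be its average over the $n$ extensions of $y_i$.

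Extensions of different words of $Y$ are not confusable. Averaging over such pairs gives

$$\mathbb E[U_iU_j]<2\varepsilon-1<-1/5\qquad(i\ne j).$$

Since $\mathbb E[(\sum_iU_i)^2]\ge0$, some $i$ satisfies $\mathbb E[U_i^2]\ge(L-1)/5$, with strict inequality if $L\ge2$. As $U_i^2\le1$, it follows that $L\le5$.

Now draw $L+1$ extensions of $y_i$ uniformly and independently. The function is constant on them with probability

$$\mathbb E\Big[\Big(\frac{1+U_i}2\Big)^{L+1}+\Big(\frac{1-U_i}2\Big)^{L+1}\Big]\ge2^{-L}\Big(1+\binom{L+1}2\frac{L-1}5\Big).$$

For $L=1,\dots,5$, the right side equals $1/2$, $2/5$, $17/40$, $7/16$ and $13/32$, respectively. Each value is at least $2/5$. Two draws coincide with probability at most $15/n$. So on some $L+1$ distinct extensions, at least a fraction $2/5-15/n\ge\varepsilon$ of the functions are constant. This contradicts the maximality of $L$. Theorem 1 now gives $\varepsilon_1=2/5$.

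**Case 3: fixed schedules.** For $\varepsilon>1/2$, Lemma 1 applied to pairs of states gives one query that always identifies the state. Every $D$-tolerant plant can then be controlled.

Let $\varepsilon<1/2$. In $\mathcal R_{D,n}$, consider the streams $x,1,1,\dots$ for $x\in[n]$. Color a pair of streams by a time $t\in[D+1]$ at which fewer than $\varepsilon N$ sensors of $\sigma_{t-1}$ read the same on both, if such a time exists. No color contains a clique of size $k(\varepsilon)$. By Ramsey's theorem, some pair is uncolored once $n$ is large enough in terms of $D$ and $\varepsilon$.

P2 can block all queried sensors that distinguish this pair, through time $D+1$. P1 then has the same observations for two different values of $x_1$. Since $a_{D+1}$ must equal $x_1$, she crashes with positive probability. ∎

Table I lists the resulting worst-case thresholds.

**Table I. Fraction of each query that may be blocked**

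| Tolerated delay | Fixed schedule | Active sensing |
|---|---|---|
| $0$ | $1/2$ | $1/2$ |
| $1$ | $1/2$ | $3/5$ |
| $2$ | $1/2$ | at least $3/4$ |
| $6$ | $1/2$ | at least $255/256$ |
| $D\to\infty$ | $1/2$ | $1-2^{-2^{D-2\sqrt D+O(\log D)}}$ |

## V. Conclusion and Future Work

We determined, up to lower-order terms, how much jamming the best sensor placement can withstand in the game of [1], in the worst case over plants that tolerate a given delay. With active sensing, the fraction of sensors that must survive falls doubly exponentially in the delay. Shift registers show that neither term of the exponent $D-2\sqrt D$ can be improved.

Three questions remain open. 1) The two sides of (1) differ by a factor of order $\sqrt D$, and we do not know $\varepsilon_2$ exactly. 2) The impossibility results apply to any restricted family of sensors, but the constructions use arbitrary coverage sets, so geometric constraints may raise the thresholds. 3) Attacks that falsify readings lead to a different tracking game, which we have not analyzed.
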